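\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dz}{\,\frac{\mathrm d\zeta}{\zeta}}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{frontmatter}
\title{Data-independent convergence rates for the M-step\\
in estimating the Bernstein copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The M-step of the EM algorithm of Dou, Kuriki, Lin and Richards for the Bernstein copula is an iteration on an $m\times n$ table, which those authors proved to be locally convergent. A global error bound that depends on neither the data nor the starting point is established for the same iteration. After $t$ sweeps, the error in the margins and in every entry is at most $C(m+n)^2/t$ for an absolute constant $C$, and the error in the dual objective is at most $3/(2t)$. The order $1/t$ is shown to be optimal in both bounds. An explicit global linear rate, a multivariate version of the dual bound, and a data-independent guarantee for the EM algorithm with truncated M-steps are also given.
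\end{abstract}
\end{frontmatter}

\section{Introduction}

We study the computation of estimates for the distributions that \citet{Baker08} built from order statistics. Let $f_{k,l}(u,v)$ be the product of the beta densities with parameters $(k,m-k+1)$ and $(l,n-l+1)$. If $R=(r_{k,l})$ is a nonnegative $m\times n$ matrix with row sums $1/m$ and column sums $1/n$, then
\[
 c(u,v;R)=\sum_{k=1}^m\sum_{l=1}^n r_{k,l}f_{k,l}(u,v)
\]
is the density of the {\it Bernstein copula} \citep{Sancetta04}. Given pseudo-observations $(u_i,v_i)\in(0,1)^2$, $1\le i\le N$, one estimates $R$ by maximizing $\ell(R)=N^{-1}\sum_i\log c(u_i,v_i;R)$.

\citet{Dou13} proposed an expectation-maximization (EM) algorithm for this purpose. Its E-step forms the probability table
\begin{equation}\label{estep}
 \tau_{k,l}=r_{k,l}\,\ell_{k,l}(R),\qquad
 \ell_{k,l}(R)=\frac1N\sum_{i=1}^N\frac{f_{k,l}(u_i,v_i)}{c(u_i,v_i;R)}.
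\end{equation}
Its M-step maximizes $\sum\tau_{k,l}\log r_{k,l}$ by solving alternately for the Lagrange multipliers of the columns and of the rows. Their Proposition 2.1 says that, for positive $\tau$, this iteration converges linearly when started close enough to the solution. The neighborhood and the rate depend on the instance, and global convergence is left open.

Qualitative global convergence can be obtained from general theory. The iteration is coordinate descent on a strictly convex function composed with a linear map, a class for which \citet{Luo92} proved linear convergence with instance-dependent constants. It is also a relative of Sinkhorn's algorithm, or iterative proportional fitting (IPF). Convergence of such generalized Sinkhorn iterations was proved by \citet{DiMarino20} and, for divergences including the reverse Kullback--Leibler divergence, by \citet{Terjek22}. \citet{Gonzalez26} give a linear rate for a quadratic penalty, and \citet{Peyre26} gives $O(1/t)$ dual rates in terms of a priori bounds on the iterates.

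For IPF itself, \citet{Wang26} bounds the marginal error by $O(1/t)$, with a constant that grows with the logarithm of the ratio of the extreme positive entries. Dependence on the entries is removed by \citet{He26} under a density condition, and by \citet{Linial00} by changing the algorithm.

This dependence matters for the EM algorithm. The table $\tau$ changes at every E-step, and some of its entries tend to zero whenever the iterates approach the boundary. The first data analysis of \citet{Dou13} already reports the estimate $\widehat r_{2,1}=0.000$. Our main result is that their iteration, without modification, attains any given accuracy within a number of sweeps that is polynomial in $m$ and $n$ and {\it the same for all positive tables and all starting points}. To our knowledge no such bound was known, and the analogous statement for IPF is false.

Section \ref{sec:main} states the results. Section \ref{sec:ex} gives examples on their sharpness, and Section \ref{sec:disc} lists the remaining questions. The propositions are proved in the Appendices.

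\section{Convergence rates for the M-step}\label{sec:main}

\subsection{The bivariate case}

We allow arbitrary margins, so that maximum likelihood estimation of a contingency table with known margins is also covered. Let $m,n\ge2$, and let $a=(a_k)$, $b=(b_l)$ and $\tau=(\tau_{k,l})$ each have positive entries with sum one. A subscript $+$ denotes summation. The problem is to maximize $\sum\tau_{k,l}\log r_{k,l}$ subject to $r_{k+}=a_k$ and $r_{+l}=b_l$. Its solution $R^*$ is unique and positive, so that $r^*_{k,l}=\tau_{k,l}/(\mu_k^*+\lambda_l^*)$ for some Lagrange multipliers. The algorithm of \citet{Dou13} is the case $a_k=1/m$, $b_l=1/n$ of the following.

\begin{algorithm}\label{alg:m}\hfill

Step M0: Choose $\mu^{(0)}\in\mathbb R^m$ (by default $\mu^{(0)}_k=1/2$). Then perform the following sweep for $t=0,1,\ldots$.

Step M1: For each $l$, let $\lambda_l^{(t)}>-\min_k\mu_k^{(t)}$ solve $\sum_k\tau_{k,l}/(\mu_k^{(t)}+\lambda_l^{(t)})=b_l$.

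Step M2: For each $k$, let $\wt\mu_k^{(t)}>-\min_l\lambda_l^{(t)}$ solve $\sum_l\tau_{k,l}/(\wt\mu_k^{(t)}+\lambda_l^{(t)})=a_k$.

Step M3: Obtain $\mu^{(t+1)}$ by adding a constant to $\wt\mu^{(t)}$ so that $\mu_+^{(t+1)}=\mu_+^{(0)}$.
\end{algorithm}

The roots exist and are unique by monotonicity. We call $x=(\mu,\lambda)$ a {\it state} if all $\mu_k+\lambda_l>0$, and write $R(x)=(\tau_{k,l}/(\mu_k+\lambda_l))$. The algorithm visits the states $x_{2t}=(\mu^{(t)},\lambda^{(t)})$ and $x_{2t+1}=(\wt\mu^{(t)},\lambda^{(t)})$, and its output is $R^{(t)}=R(x_{2t})$. We normalize $x^*=(\mu^*,\lambda^*)$ by $\mu^*_+=\mu^{(0)}_+$. The dual objective is
\[
 \Phi(x)=Z(x)-\sum_{k,l}\tau_{k,l}\log(\mu_k+\lambda_l),\qquad
 Z(x)=\sum_ka_k\mu_k+\sum_lb_l\lambda_l .
\]
With $\psi(z)=z-1-\log z\ge0$, the marginal and dual errors are
\[
 \varepsilon^{(t)}=\frac12\sum_k\bigl|r^{(t)}_{k+}-a_k\bigr|,\qquad
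 \Delta^{(t)}=\Phi(x_{2t})-\Phi(x^*)
 =\sum_{k,l}\tau_{k,l}\,\psi\bigl(r^*_{k,l}/r^{(t)}_{k,l}\bigr).
\]
The last equality follows from $Z(x)=\sum r^*_{k,l}(\mu_k+\lambda_l)$. It holds at every state, so $x^*$ minimizes $\Phi$.

\begin{proposition}\label{prop:main}
For all $\tau$, $a$, $b$ as above, all $\mu^{(0)}\in\mathbb R^m$ and all $t\ge1$, Algorithm \ref{alg:m} has the following properties.

{\rm(i)} The entries and margins satisfy
\[
 \max_{k,l}\bigl|r^{(t)}_{k,l}-r^*_{k,l}\bigr|
 \le\varepsilon^{(t)}\le\frac{1000\,(m+n)^2}{t}.
\]
If $t>t_0=2000\,mn(m+n)\lceil\log_2(mn)\rceil$, then also
$\varepsilon^{(t)}\le3000(m+n)/(t-t_0)$.

{\rm(ii)} The dual error satisfies $\Delta^{(t)}\le3/(2t)$.

{\rm(iii)} Both $\|\mu^{(t)}-\mu^*\|_\infty$ and $\|\lambda^{(t)}-\lambda^*\|_\infty$ are at most $\kappa^{t-1}/\min_lb_l$, where
\[
 \kappa=\Bigl(1-\min_{k,l}\frac{\tau_{k,l}}{\tau_{+l}}\Bigr)
        \Bigl(1-\min_{k,l}\frac{\tau_{k,l}}{\tau_{k+}}\Bigr)<1 .
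\]
\end{proposition}

\begin{remark}
Part (iii) contains Proposition 2.1 of \citet{Dou13} and makes global linear convergence explicit. It is the easy part, and follows the contraction method that \citet{Franklin89} used for IPF. The main contributions are (i) and (ii), which do not deteriorate as $\min\tau_{k,l}\to0$.
\end{remark}

\begin{remark}
Part (i) does not follow from (ii), because $\Delta^{(t)}$ gives almost no weight to a cell with small $\tau_{k,l}$, even if $r^*_{k,l}$ is large. The proof uses instead the largest decrease of $\Phi$ available within distance $\sigma$, divided by $\sigma$. This quantity is $0$ at $\sigma=\infty$ and is the marginal error at $\sigma=0$. We show that each step allows $\sigma$ to be reduced at a small cost, and that the total cost has a bound free of $\tau$.
\end{remark}

\subsection{The multivariate case}

\citet{Dou13} also apply their method to three-way tables, which their convergence result does not cover. Let $\tau$ be a positive $d$-way probability table, and let $a^1,\ldots,a^d$ be positive probability vectors. A state is now $x=(\mu^1,\ldots,\mu^d)$ with $s=\mu^1_{k_1}+\cdots+\mu^d_{k_d}>0$ in every cell. Put $Z(x)=\sum_{i,k}a^i_k\mu^i_k$ and $\Phi(x)=Z(x)-\sum\tau\log s$. A sweep updates $\mu^i$, for $i=1,\ldots,d$ in turn, so that the $i$th margin of the table $\tau/s$ equals $a^i$.

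\begin{proposition}\label{prop:multi}
From any starting state, the state reached after $t\ge2$ sweeps satisfies $\Phi-\min\Phi\le3d^3/t$, whatever the size and the entries of the table. In particular, the tables $\tau/s$ converge to the solution of the M-step.
\end{proposition}

\subsection{The case in which the M-step is truncated}

Uniformity in $\tau$ allows the number of sweeps to be fixed before the data are seen. We return to $a_k=1/m$, $b_l=1/n$, and fix an integer $J\ge2$. The rank-one correction below, which yields a genuine copula, is that of \citet{Altschuler17}.

\begin{algorithm}\label{alg:em}\hfill

Step 0: Let all entries of $R_0$ equal $1/(mn)$. Repeat Steps 1--3 for $\nu=0,1,\ldots$.

Step 1: Compute $\tau$ from $R_\nu$ by (\ref{estep}).

Step 2: Compute $x_0,\ldots,x_{2J}$ by Algorithm \ref{alg:m}. Choose $j\in\{J,\ldots,2J-1\}$ minimizing $\Phi(x_j)-\Phi(x_{j+1})$, and let $(\check r_{k,l})$ be the entrywise minimum of $R(x_j)$ and $R(x_{j+1})$.

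Step 3: Let $R_{\nu+1}$ have entries $\check r_{k,l}+(a_k-\check r_{k+})(b_l-\check r_{+l})/(1-\check r_{++})$, with $0/0=0$.
\end{algorithm}

\begin{proposition}\label{prop:em}
Every $R_\nu$ is positive and has margins $a$ and $b$. If $\widehat R$ is a global maximizer of $\ell$ under these constraints, then for every data set and every $T\ge1$,
\[
 \ell(\widehat R)-\max_{0\le\nu<T}\ell(R_\nu)
 \le\frac{\log\min(m,n)}{T}+\frac{\sqrt6}{J}.
\]
\end{proposition}

\section{Three illustrative examples}\label{sec:ex}

All three examples have uniform margins.

\subsection{A table attaining the order $1/t$}

Fix $t\ge1$, put $\eta=1/(16t)$, and apply Algorithm \ref{alg:m} with the default start to
\[
 \tau=\begin{pmatrix}1/2-\eta&3\eta/2\\ \eta/2&1/2-\eta\end{pmatrix}.
\]
Here $\mu^*=(3/4,1/4)$, $\lambda^*=(1/4,3/4)$ and $r^*_{2,1}=\eta$. After the first Step M1, the denominators in the two columns are $1-\eta$ and $1+\eta$. After Step M2, the number $2\tau_{k+}=1\pm\eta$ lies between the two denominators of row $k$, so each $\mu_k$ has moved by at most $2\eta$.

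By the contraction property (\ref{contract}) below, every sweep therefore changes $\mu_1-\mu_2$ by at most $4\eta$, and $\mu^{(t)}_1-\mu^{(t)}_2\le1/4$. Since $r^{(t)}_{1,1}\le1/2$, we have $\mu_1^{(t)}+\lambda_1^{(t)}\ge1-2\eta\ge7/8$. Hence $\mu_2^{(t)}+\lambda_1^{(t)}\ge5/8$ and $r^{(t)}_{2,1}\le4\eta/5$, which gives
\[
 \bigl|r^{(t)}_{2,1}-r^*_{2,1}\bigr|\ge\frac1{80\,t},\qquad
 \Delta^{(t)}\ge\frac\eta2\,\psi(5/4)>\frac1{1200\,t}.
\]
Thus no bound free of $\tau$ can be $o(1/t)$ in (i) or (ii), and (ii) is optimal up to an absolute constant.

\subsection{Tables requiring a number of sweeps of order $n$}

Let $m=n\ge3$. Put $\tau_{k,k}=\eta^{2k-1}$, $\tau_{k+1,k}=\eta^{2k}$, $\tau_{1,n}=\eta$, and $\tau_{k,l}=\eta^{2n}$ elsewhere. We need not normalize $\tau$, as a common rescaling of $\tau$ and the multipliers leaves the tables unchanged. Start from $\mu^{(0)}_k=\eta^{2k-1}/\gamma_k$, where $\gamma_k=(2+(-1)^k)/(4n)$. Omit Step M3, which does not affect the tables, and let $\eta\downarrow0$.

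At each fixed step, the quantities
\[
 \mu_k/\eta^{2k-1},\quad \lambda_k/\eta^{2k}\quad(k<n),\qquad
 (\mu_n+\lambda_n)/\eta^{2n-1}
\]
have finite positive limits, and $\mu_n,\lambda_n=O(\eta^{2n-1})$. The $2n$ distinguished entries of the table have limits in $[1/(4n),3/(4n)]$, and the others tend to $0$.

This follows by induction. In the rescaled unknown, each equation converges to a strictly monotone equation with a positive root, so the roots converge. In the limit, the update of column $k<n$ keeps $r_{k,k}$ and sets $r_{k+1,k}=1/n-r_{k,k}$. The update of row $k>1$ keeps $r_{k,k-1}$ and sets $r_{k,k}=1/n-r_{k,k-1}$. That of row $1$ sets $r_{1,1}=r_{1,n}=1/(2n)$, and that of column $n$ keeps $r_{1,n}$ and sets $r_{n,n}=1/n-r_{1,n}$.

Consequently $r^{(t)}_{k,k}\to\gamma_{k-t}$ for $t<k<n$, and $|r^{(t)}_{k+}-1/n|\to1/(2n)$ for $t+1<k<n$. Therefore
\[
 \liminf_{\eta\downarrow0}\varepsilon^{(t)}\ge\frac{n-t-2}{4n}.
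\]
Taking $t=\lfloor n/2\rfloor$, we see that the constant in a uniform bound $\varepsilon^{(t)}\le C_n/t$ must grow at least linearly in $n$.

\subsection{Comparison with iterative proportional fitting}

Apply IPF to the table with rows $(1,\eta,\eta)$ and $(\eta,1,1)$. For $\eta=0$, the row sums after each column normalization are $(1/3,2/3)$. By continuity, the marginal error after any fixed number of sweeps tends to $1/6$ as $\eta\downarrow0$. So IPF has no data-independent rate, even for $2\times3$ tables.

\section{Discussion}\label{sec:disc}

We have determined the worst-case order in $t$ of the error of the M-step. The dependence of (i) on the size of the table is not fully determined: for $m=n$, the supremum of $t\varepsilon^{(t)}$ lies between constant multiples of $n$ and $n^2$. We have also not extended (i) to $d\ge3$.

The numerical constants in (i) have not been optimized. In practice one can stop on the computable quantity $\varepsilon^{(t)}$, which bounds the error of every entry. As in \citet{Dou13}, the scalar equations in Steps M1 and M2 are assumed to be solved exactly.

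\appendix
\section{Proof of Proposition \ref{prop:main}}

\subsection*{Preliminaries}

A {\it shift} $(\mu,\lambda)\mapsto(\mu+c,\lambda-c)$ changes neither $R(x)$, $Z(x)$ nor $\Phi(x)$, and commutes with Steps M1 and M2. We may therefore omit Step M3 in proving (i) and (ii). Formulas are written for a step $x=x_j\to x'=x_{j+1}$ that updates the rows; for the other steps, transpose. Cell indices are suppressed, and an unlabeled sum runs over all cells.

Write $x=(\mu,\lambda)$, $x'=(\mu',\lambda)$, and
\[
 s=\mu_k+\lambda_l,\quad s'=\mu'_k+\lambda_l,\quad
 r=\tau/s,\quad r'=\tau/s',\quad z=s/s'.
\]
The table $r$ has column sums $b$, and $r'$ has row sums $a$. Hence, for all vectors $\alpha$ and $\beta$,
\begin{equation}\label{lin}
 \sum_ka_k\alpha_k+\sum_lb_l\beta_l
 =\sum\tau\Bigl(\frac\alpha{s'}+\frac\beta s\Bigr).
\end{equation}
In particular,
\begin{equation}\label{gain}
 \Phi(x)-\Phi(x')=\sum\tau\psi(z).
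\end{equation}
Shift so that $\min_l\lambda_l=0$. Then $\mu,\mu'>0$.

Let $y=(\mu'+\alpha,\lambda+\beta)$ be any state, shifted so that $\min_l(\lambda_l+\beta_l)=0$, and put $S=s'+\alpha+\beta$. Then
\begin{equation}\label{beta}
 \mu'+\alpha>0,\qquad -s<\beta<S,\qquad
 \min_l\beta_l\le0\le\max_l\beta_l.
\end{equation}
By (\ref{lin}), $\Phi(x')-\Phi(y)=\sum\tau L$, where
\begin{equation}\label{L}
 L=\log\frac S{s'}-\frac\alpha{s'}-\frac\beta s
  =\beta\Bigl(\frac1{s'}-\frac1s\Bigr)-\psi\Bigl(\frac S{s'}\Bigr).
\end{equation}
With $\phi(z)=\max(1-z,\log z)$, we shall use the elementary inequalities
\begin{equation}\label{elem}
 \phi(z)^2\le2\psi(z),\qquad
 \psi(1+\xi)\le\frac{\xi^2}{2\min(1,1+\xi)}\qquad(z>0,\ \xi>-1).
\end{equation}

\subsection*{Proof of (ii)}

If $z\le1$, then $\beta>-s$ and (\ref{L}) give $L\le1-z$. If $z>1$, then $\beta<S$ gives
\[
 L\le1-S/s+\log(S/s')\le\log z.
\]
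Take $y=x^*$ and put $\Delta_j=\Phi(x_j)-\Phi(x^*)$. We obtain $\Delta_{j+1}\le\sum\tau\phi(z)$. By (\ref{gain}), (\ref{elem}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{rec}
 \Delta_{j+1}+\tfrac12\Delta_{j+1}^2\le\Delta_j .
\end{equation}

Next, (\ref{lin}) gives $Z(x')=\sum\tau(\mu'/s'+\lambda/s)\le2$, so $Z(x_j)\le2$ for $j\ge1$. For the step $x_1\to x_2$ this yields
\[
 \sum\tau z=\sum r'\mu+\sum r'\lambda\le Z(x)+1\le3.
\]
As $\phi(z)\le1+z/e^2$, we get $\Delta_2\le1+3/e^2<3/2$. For $j\ge2$ we have $3/(j+1)+9/\{2(j+1)^2\}\ge3/j$. Induction with (\ref{rec}) now gives
\begin{equation}\label{three}
 \Delta_j\le3/j\qquad(j\ge2),
\end{equation}
and (ii) is the case $j=2t$.

\subsection*{A one-step inequality}

Let $\osc$ denote the largest entry of a vector minus the smallest. For states $x=(\mu,\lambda)$ and $y=(\mu^y,\lambda^y)$, let $D(x,y)$ be the oscillation of the $(m+n)$-vector $(\mu^y-\mu,\ \lambda-\lambda^y)$. It is unchanged by shifting either state. Define
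\[
 g(x,\sigma)=\frac1\sigma\sup\{\Phi(x)-\Phi(y):D(x,y)\le\sigma\},\qquad
 K(\zeta)=\min(\zeta,1/\zeta)^{1/4}.
\]
The function $g$ is similar to the normalized duality gap of \citet{Applegate23}. The truncation in the next proof is the one behind translation submodularity in discrete convex analysis \citep{Murota03}.

\begin{lemma}\label{lem:step}
For $0<\sigma'<\sigma<\infty$,
\[
 g(x',\sigma')\le g(x,\sigma)+3\sum\max(r,r')
 \biggl\{\int_{\sigma'}^{\sigma}
 K\Bigl(\frac\zeta{\min(s,s')}\Bigr)\dz\biggr\}^2 .
\]
\end{lemma}

\begin{proof}
Put $\rho=\sigma'/\sigma$ and $\theta=1-\rho$. Take $y$ as above with $D(x',y)\le\sigma'$. By (\ref{beta}), all $\alpha_k$ and $-\beta_l$ lie in an interval $[-\rho A,\rho B]$ with $A,B\ge0$ and $A+B=\sigma$. Write
\[
 \mu'_k+\alpha_k-\mu_k=\wt\alpha_k+q_k,
\]
where $\wt\alpha_k$ is the point of $[-A,B]$ nearest to the left side. Since $\wt\alpha_kq_k\ge0$, every number $\mu_k+c_1\wt\alpha_k+c_2q_k$ with $c_1,c_2\in[0,1]$ lies between $\mu_k$ and $\mu'_k+\alpha_k$, and so is positive. In particular, $\wt y=(\mu+\wt\alpha,\lambda+\beta)$ is a state with $D(x,\wt y)\le\sigma$. Put $\wt S=s+\wt\alpha+\beta=S-q$. By (\ref{lin}),
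\[
 \Phi(x)-\Phi(\wt y)=\sum\tau\wt L,\qquad
 \wt L=\log\frac{\wt S}s-\frac{\wt\alpha}{s'}-\frac\beta s .
\]
Thus, with $E=L-\rho\wt L$,
\begin{equation}\label{E}
 \frac{\Phi(x')-\Phi(y)}{\sigma'}\le g(x,\sigma)+\sum\frac{\tau E}{\sigma'} .
\end{equation}

Fix a cell, and put $p=\wt\alpha/s>-1$ and $v=\beta/s>-1$. For $0\le\vartheta\le\theta$, consider the positive numbers $\wt W=s+\vartheta\wt\alpha$ and $W=\wt W+q$. We have
\[
 \wt SW-S\wt W=q\{\beta+(1-\vartheta)\wt\alpha\}\ge0 .
\]
Indeed, if $q>0$ then $\wt\alpha=B$ and $\beta\ge-\rho B$, while if $q<0$ then $\wt\alpha=-A$ and $\beta\le\rho A$. Hence $S/W\le\wt S/\wt W$. Also,
\[
 \frac{\alpha-(1-\vartheta)\wt\alpha}{s'}=\frac W{s'}-1\ge\log\frac W{s'}.
\]
These two facts give
\begin{align}
 L-(1-\vartheta)\wt L
 &\le\log(S/W)-(1-\vartheta)\log(\wt S/s)-\vartheta v\nonumber\\
 &\le\vartheta\log(1+p+v)-\log(1+\vartheta p)-\vartheta v\nonumber\\
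 &=\psi(1+\vartheta p)-\vartheta\psi(1+p+v).\label{key}
\end{align}
For $\vartheta=\theta$ this bounds $E$. For $\vartheta=0$ it says that $L\le\wt L$, so that also $E\le\theta L$.

The quantity $E$ is unchanged when all multipliers, $\sigma$ and $\sigma'$ are multiplied by one positive number. Choose units in which $\min(s,s')=1$. Then $|p|\le\sigma$ and $|v|\le|\beta|\le\sigma'$. We claim that
\begin{equation}\label{claim}
 E\le3\theta^2\sigma'\omega,\qquad
 \omega=\min(\sigma,1,1/\sigma')^{1/2}=\max_{[\sigma',\sigma]}K^2 .
\end{equation}

Suppose first that $\theta\le1/2$. If $p\le1$, then (\ref{key}) and (\ref{elem}) give $E\le\psi(1+\theta p)\le\theta^2p^2$. If $p>1$, then $\sigma>1$ and $1+p+v>p>1$. By the convexity of $\psi$ and (\ref{elem}),
\[
 E\le\psi(1+\theta p)-\theta\psi(p)\le\rho\,\psi(1/\rho)\le\theta^2 .
\]
As $\sigma\le2\sigma'$, both cases give $E\le\theta^2\min(1,\sigma)^2\le2\theta^2\sigma'\omega^2$, which implies (\ref{claim}).

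Suppose next that $\theta>1/2$. It suffices to show $E\le\sqrt2\,\theta\sigma'\omega$. There are three cases.
\begin{itemize}
\item If $\sigma\le1/2$, use $\log(1+\theta p)\ge\theta\log(1+p)$ in (\ref{key}) to get
\[
 E\le\theta\Bigl(\frac v{1+p}-v\Bigr)\le2\theta\sigma\sigma'
  \le\sqrt2\,\theta\sigma'\omega.
\]
\item If $\sigma>1/2$ and $\sigma'\le1$, then $\sqrt2\,\omega\ge1$, and (\ref{L}) gives $E\le\theta L\le\theta\sigma'$.
\item Let $\sigma'>1$. If $\beta\le s'$, then (\ref{beta}) and (\ref{L}) give $L\le1$. Otherwise $S>\beta>s'$, and $L\le\beta/s'-\psi(\beta/s')=1+\log(\beta/s')$. So $E\le\theta(1+\log\sigma')\le\theta\sqrt{2\sigma'}=\sqrt2\,\theta\sigma'\omega$.
\end{itemize}
This proves (\ref{claim}).

If $\zeta_0$ maximizes $K$ on $[\sigma',\sigma]$, then $K(\zeta)\ge\sqrt\omega\,e^{-|\log(\zeta/\zeta_0)|}$. Hence $\int_{\sigma'}^\sigma K(\zeta)\,\mathrm d\zeta/\zeta\ge\theta\sqrt\omega$. Return to the original units and note that $\tau=\max(r,r')\min(s,s')$. Then (\ref{claim}) bounds $\tau E/\sigma'$ by the corresponding term in the lemma. It remains to take the supremum over $y$ in (\ref{E}).
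\end{proof}

\subsection*{Proof of (i)}

For $r=R(x_j)$, put $\varepsilon_j=\frac12\sum_k|r_{k+}-a_k|+\frac12\sum_l|r_{+l}-b_l|$, so that $\varepsilon^{(t)}=\varepsilon_{2t}$. One of the two sums vanishes, and $r_{++}=1$. A row update moves all entries of a row in the same direction. Therefore
\[
 2\varepsilon_{j+1}\le\sum|r'-r|=\sum_k|a_k-r_{k+}|=2\varepsilon_j .
\]

We next show, by a cut argument familiar from network flows \citep{Granot85}, that
\begin{equation}\label{ripple}
 \max|r-r^*|\le\varepsilon_j .
\end{equation}
For $c\in\mathbb R$, let $U=\{k:\mu_k-\mu_k^*\le c\}$ and $V=\{l:\lambda_l^*-\lambda_l\le c\}$. Then $r>r^*$ on $U\times V^{\mathsf c}$ and $r<r^*$ on $U^{\mathsf c}\times V$. The sum of $|r-r^*|$ over these two sets is thus
\[
 \sum_{k\in U}(r_{k+}-a_k)-\sum_{l\in V}(r_{+l}-b_l)\le\varepsilon_j.
\]
Each cell with $r\ne r^*$ lies in one of the two sets for some $c$, which proves (\ref{ripple}).

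Since $\Phi$ is bounded below, $g(x_j,\sigma)\to0$ as $\sigma\to\infty$. Increasing by $\sigma$ the multipliers of all rows or columns whose sums are too large decreases $\Phi$ by $\sigma\varepsilon_j+o(\sigma)$. So $\liminf_{\sigma\to0}g(x_j,\sigma)\ge\varepsilon_j$. Lemma \ref{lem:step} therefore extends to $0\le\sigma'<\sigma\le\infty$ if we set $g(x_j,\infty)=0$ and $g(x_j,0)=\varepsilon_j$.

\begin{lemma}\label{lem:sum}
Suppose that $R(x_j)\le(h_{k,l})$ entrywise for all $j\ge j_0$. Then $\varepsilon_{j_0+2t}\le1000(m+n)h_{++}/t$ for all $t\ge1$.
\end{lemma}

\begin{proof}
With $r$ and $s$ evaluated at $x_j$, $j\ge j_0$, put
\[
 \Pi(\zeta)=\sum hK(\zeta h/\tau),\qquad w_j(\zeta)=\sum rK(\zeta/s)^2 .
\]
Since $\int_0^\infty K(\zeta)\,\mathrm d\zeta/\zeta=8$, the measure $\Pi(\zeta)\,\mathrm d\zeta/\zeta$ has mass $8h_{++}$. The function $r\mapsto rK(\zeta r/\tau)$ is increasing, so $\Pi(\zeta)\ge\sum rK(\zeta/s)$.

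Shift $x_j$ so that all multipliers are nonnegative. Assign the cell $(k,l)$ to row $k$ if $\mu_k\ge\lambda_l$, and to column $l$ otherwise. This divides the cells into at most $m+n$ classes, within each of which $s$ varies by a factor of at most $2$. Let $r(C)$ be the sum of $r$ over a class $C$. Since $K(\zeta_1\zeta_2)\ge K(\zeta_1)K(\zeta_2)$, each cell of $C$ satisfies
\[
 \Pi(\zeta)\ge2^{-1/4}\,r(C)\,K(\zeta/s).
\]
Consequently,
\begin{equation}\label{Q}
 \int_0^\infty\frac{w_j}{\Pi}\dz
 \le\sum_C\sum_{(k,l)\in C}\frac{8\cdot2^{1/4}\,r_{k,l}}{r(C)}\le10(m+n).
\end{equation}

Choose $\infty=\sigma_0>\sigma_1>\cdots>\sigma_t=0$ so that each interval $I_i=(\sigma_i,\sigma_{i-1})$ has mass $8h_{++}/t$. Lemma \ref{lem:step} and the Cauchy--Schwarz inequality give
\[
 g(x_{j+1},\sigma_i)\le g(x_j,\sigma_{i-1})+c_{i,j},\qquad
 c_{i,j}=\frac{24h_{++}}t\int_{I_i}\frac{w_j+w_{j+1}}\Pi\dz .
\]
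By (\ref{Q}), $\sum_ic_{i,j}\le480(m+n)h_{++}/t$ for each $j$. For a delay $u\in\{0,\ldots,t\}$, chain these inequalities starting from $g(x_{j_0+u},\infty)=0$:
\[
 \varepsilon_{j_0+2t}\le\varepsilon_{j_0+u+t}\le\sum_{i=1}^tc_{i,\,j_0+u+i-1}.
\]
Now sum over $u$. Each pair $(i,j)$ occurs at most once, and $j$ takes $2t$ values. Hence $(t+1)\varepsilon_{j_0+2t}\le960(m+n)h_{++}$.
\end{proof}

Every $R(x_j)$ has one correct margin, so we may take $j_0=0$ and $h_{k,l}=a_k+b_l$. Then $h_{++}=m+n$, and with (\ref{ripple}) the first assertion of (i) follows.

By (\ref{ripple}) and the monotonicity of $\varepsilon_j$, we may also take $h_{k,l}=r^*_{k,l}+\varepsilon_{j_0}$. This gives, for $t'\ge0$ and $t\ge1$,
\begin{equation}\label{boot}
 \varepsilon^{(t'+t)}\le1000(m+n)\bigl(1+mn\,\varepsilon^{(t')}\bigr)/t .
\end{equation}
For $t=2000\,mn(m+n)$ it reads $mn\,\varepsilon^{(t'+t)}-1\le(mn\,\varepsilon^{(t')}-1)/2$. As $\varepsilon^{(0)}\le1$, applying this $\lceil\log_2(mn)\rceil$ times gives $mn\,\varepsilon^{(t_0)}\le2$. The second assertion follows from (\ref{boot}) with $t'=t_0$.

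\subsection*{Proof of (iii)}

Let $\Lambda:\mu\mapsto\lambda$ be the map of Step M1. By the implicit function theorem, its Jacobian is $-P$, where $P$ is the stochastic matrix with entries
\[
 P_{l,k}=\frac{\tau_{k,l}(\mu_k+\lambda_l)^{-2}}
 {\sum_{k'}\tau_{k',l}(\mu_{k'}+\lambda_l)^{-2}} .
\]
If $k_0$ minimizes $\mu_k$, then $P_{l,k_0}\ge\delta:=\min_{k,l'}\tau_{k,l'}/\tau_{+l'}$ for every $l$. Thus $\osc(P\xi)\le(1-\delta)\osc\xi$ for all $\xi$. Integrating along a segment gives
\begin{equation}\label{contract}
 \osc\{\Lambda(\mu)-\Lambda(\bar\mu)\}\le(1-\delta)\osc(\mu-\bar\mu).
\end{equation}
The transposed statement holds for Step M2, so a sweep contracts oscillations by the factor $\kappa$.

The equation in Step M1 implies $0<\Lambda_l(\mu)+\min_k\mu_k\le\tau_{+l}/b_l$ for every $\mu$. Hence $\osc(\lambda^{(0)}-\lambda^*)\le1/\min_lb_l$, and $\osc(\mu^{(t)}-\mu^*)\le\kappa^{t-1}/\min_lb_l$. By Step M3, $\mu^{(t)}-\mu^*$ has sum zero, so its maximum norm is at most its oscillation. Finally, $\|\lambda^{(t)}-\lambda^*\|_\infty\le\|\mu^{(t)}-\mu^*\|_\infty$ because $P$ is stochastic. \qed

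\section{Proof of Proposition \ref{prop:multi}}

Consider the $t$th sweep, $t\ge2$. Let $s_i$ be the denominator after its $i$th update, and put $z_i=s_{i-1}/s_i$ for $2\le i\le d$. Let $x$ be its final state, and let $\Delta^{(t)}=\Phi(x)-\Phi(x^*)$, where $x^*$ consists of the Lagrange multipliers of the solution. As before, $\Delta^{(t)}=\sum\tau\psi(s_d/s^*)$, so convergence of the tables follows from the stated bound. As in (\ref{gain}),
\begin{equation}\label{gaind}
 \Delta^{(t-1)}-\Delta^{(t)}\ge\sum_{i=2}^d\sum\tau\psi(z_i).
\end{equation}

Shift $x$ and $x^*$ so that their first $d-1$ blocks have minimum zero. All multipliers are then nonnegative. Also $\mu^i\le s_i$: this is clear for $i=d$, and for $i<d$ the number $\mu^i_{k_i}$ is $s_i$ minus its positive value at another cell. Since $\tau/s_i$ has $i$th margin $a^i$, we get $Z(x)=\sum\tau\sum_i\mu^i/s_i\le d$. By symmetry, $Z\le d$ after any $d$ consecutive updates. If all blocks but the $i$th are shifted to have minimum zero, then $s_{i-1}\le\mu^i_{\rm old}+s_i$, where $\mu^i_{\rm old}$ is the block before its update. Therefore $\sum\tau z_i\le d+1$.

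Let $\bar s=\max_is_i$ and $\underline s=\min_is_i$. Using $\log(s^*/\bar s)-s^*/\bar s\le-1$, we obtain
\begin{align*}
 \Delta^{(t)}
 &=\sum\tau\Bigl\{\log\frac{s^*}{s_d}+\sum_{i=1}^d\frac{\mu^i-\mu^{*i}}{s_i}\Bigr\}\\
 &\le\sum\tau\Bigl\{\log\frac{\bar s}{s_d}
   +\min\Bigl(d,\frac{s_d}{\underline s}\Bigr)-1\Bigr\}.
\end{align*}
Here $\log(\bar s/s_d)\le\sum_{i\ge2}(\log z_i)^+$. Since $(\log z)^+\le z/e$, this gives $\Delta^{(t)}\le(d^2-1)/e+d-1\le d^2$. Moreover,
\[
 \min(d,s_d/\underline s)-1\le d(1-\underline s/s_d)\le d\sum_{i\ge2}(1-z_i)^+ .
\]
Thus $\Delta^{(t)}\le d\sum_{i\ge2}\sum\tau\phi(z_i)$. By (\ref{elem}), (\ref{gaind}) and the Cauchy--Schwarz inequality, $(\Delta^{(t)})^2\le2d^3(\Delta^{(t-1)}-\Delta^{(t)})$. The sequence $\Delta^{(t)}/d^3$ therefore satisfies (\ref{rec}) and is at most $3/2$ at $t=2$, so it satisfies (\ref{three}). \qed

\section{Proof of Proposition \ref{prop:em}}

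The table $\check r$ is positive, with margins at most $a$ and $b$. This gives the first assertion.

Consider the selected step $x\to x'$, in the notation of the Preliminaries. By (\ref{gain}) and (\ref{three}), $G=\sum\tau\psi(z)\le\Delta_J/J\le3/J^2$. We have $\check r=\tau/\check s$, where $\check s$ is the denominator of the state $\check x=(\max(\mu,\mu'),\lambda)$. By (\ref{lin}),
\[
 Z(\check x)=\sum\{r'\max(\mu,\mu')+r\lambda\}.
\]
The summand is $\tau+(r-r')\lambda$ if $\mu'\ge\mu$, and $\tau+(r'-r)\mu$ otherwise. In both cases it is at most $\tau(1+|z-1|)$. Since $|z-1|\le\phi(z)+\psi(z)$,
\[
 Z(\check x)\le1+\sqrt{2G}+G\le e^{\sqrt{2G}}\le e^{\sqrt6/J}.
\]

The rest is a version of the telescoping argument of \citet{Csiszar84}. Let $\widehat\tau$ be the probability table (\ref{estep}) at $\widehat R$. The ratio $\ell_{k,l}(R_\nu)/\ell_{k,l}(\widehat R)$ is the mean of $c(u_i,v_i;\widehat R)/c(u_i,v_i;R_\nu)$ with weights proportional to $f_{k,l}(u_i,v_i)/c(u_i,v_i;\widehat R)$. Two applications of Jensen's inequality give
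\begin{align*}
 \sum\widehat\tau\log\frac{\ell_{k,l}(R_\nu)}{\ell_{k,l}(\widehat R)}
 &\ge\ell(\widehat R)-\ell(R_\nu),\\
 \sum\widehat\tau\log\frac{\check s}{\ell_{k,l}(\widehat R)}
 &\le\log\sum\widehat r\,\check s=\log Z(\check x).
\end{align*}
The entries of $R_{\nu+1}$ satisfy $r_{\nu+1}\ge\check r=r_\nu\,\ell_{k,l}(R_\nu)/\check s$. Therefore
\[
 \ell(\widehat R)-\ell(R_\nu)
 \le\sum\widehat\tau\log\frac{r_{\nu+1}}{r_\nu}+\frac{\sqrt6}J .
\]
Average over $0\le\nu<T$, and use $r_T/r_0\le\min(m,n)$. \qed

\end{document}
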